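# Regularized Least Square Regression with Pairwise and $k$-wise Independent Sampling

Claude

*Autonomous unpublished manuscript*

For a regression function of smoothness $r<1/2$, the integral operator analysis of dependent sampling yields the learning rate $m^{-3r/(4(r+1))}$, whereas independent samples give $m^{-r/(2r+1)}$. That analysis involves only pairs of observations. We prove that the slower rate is the exact capacity independent minimax rate for pairwise independent samples, even for stationary sequences with bounded outputs. We also show that the least $k$ for which $k$-wise independence gives regularized least squares the faster rate is $\sqrt{2/r}+O(1)$.

## 1. Introduction and Main Results

This paper studies how much independence is needed for regression in a reproducing kernel Hilbert space. Let $X$ be a compact metric space and $\rho$ a probability distribution on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. Let $K$ be a Mercer kernel with RKHS $\mathscr H_K$ and integral operator $L_K$ on $L^2_{\rho_X}$. From observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, regularized least squares computes

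$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

We use the assumptions of Chu and Sun [1], with the constants normalized.

*Basic Hypothesis.* For some $0<r<1/2$,

$$\sup_xK(x,x)\le1,\qquad \mathbb Ey^2\le1,\qquad \|L_K^{-r}f_\rho\|_{\rho_X}\le1.\tag{2}$$

Using the integral operator technique [2, 3] and an operator monotone inequality of Sun and Wu [4], Chu and Sun obtained the rate $m^{-3r/(4(r+1))}$ for $\phi$-mixing samples with $\sum_l\phi_l^{1/2}<\infty$. For independent samples, Zhang's leave-one-out analysis [5] gives the faster rate $m^{-r/(2r+1)}$. The first exponent therefore looks like a loss in the proof.

However, the proof in [1] uses mixing only to bound covariances between two single observations. It applies unchanged to any pairwise independent sample. This suggests two questions. Is $3r/(4(r+1))$ the true exponent when only pairs are controlled? If so, how many observations must be jointly independent to recover $r/(2r+1)$?

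Later work obtains optimal rates for heavy-tailed noise [6] and rough targets [7] with independent samples, and sharper bounds under mixing [8, 9]. Those hypotheses concern the joint law of the whole sample. Limited independence has mainly been studied in theoretical computer science; see [10]. The closest result we know is that of Doron, Murtagh, Vadhan and Zuckerman [11] on spectral approximation of graph Laplacians by $k$-wise independent sampling. We know of no earlier answer to either question.

*Definition 1.* The sample is *$k$-wise independent* if any $k$ of its terms have joint law $\rho^k$. A *$(k,r)$-problem* consists of $X,K,\rho$ satisfying (2) and a $k$-wise independent sample of size $m\ge k$.

Capacity independent bounds are those holding uniformly over such problems. Our first result answers the first question.

**Theorem 2.** *Let $0<r<1/2$ and $\theta=3r/(4(r+1))$.*

*(a) For every $(2,r)$-problem and $0<\eta<1$, the choice $\lambda=m^{-\theta/r}$ gives $\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C_\eta m^{-\theta}$ with confidence $1-\eta$.*

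*(b) There is $c>0$ such that the following holds for all large $m$. Let $X$ be the unit sphere of $\mathbb R^{d+1}$, where $d=\lceil\sqrt{2m}\rceil$, and let $K(x,x')=\langle x,x'\rangle$. For every estimator $\hat f$ based on $m$ observations, there are a distribution $\rho$ satisfying (2) with $y\in\{-1,1\}$, and a strictly stationary, pairwise independent sequence with marginal $\rho$, such that*

$$\mathbb P\big(\|\hat f-f_\rho\|_{\rho_X}\ge c\,m^{-\theta}\big)\ge c.\tag{3}$$

Part (a) is what the argument of [1, 4] gives. The new statement is (b), in which $\hat f$ may be randomized and need not belong to $\mathscr H_K$.

For the second question, put

$$\theta(q,s)=\frac{r}{2r+s}\Big(s-\frac1{q+1}\Big),\qquad\text{so that}\quad\theta(1,2)=\frac{3r}{4(r+1)}.$$

**Theorem 3.** *Let $0<r<1/2$, $k\ge2$ and $q=\lfloor k/2\rfloor$.*

*(a) Put $\vartheta=\min\{r/(2r+1),\theta(q,q+1)\}$ and $\lambda=m^{-\vartheta/r}$. For every $(k,r)$-problem, with confidence $1-\eta$,*

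$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C_{q,\eta}\,m^{-\vartheta}.$$

*(b) Let $s=2$ if $q=1$, and $s=q+2$ if $q\ge2$. Suppose that $\theta(q,s)<r/(2r+1)$. There is $c>0$ such that, for all large $m$, some $(k,r)$-problem with $|y|\le1$ satisfies*

$$\mathbb P\Big(\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\ge c\,m^{-\theta(q,s)}\Big)\ge c.$$

Let $k^*(r)$ be the least $k\ge2$ for which algorithm (1), suitably tuned, has error $O(m^{-r/(2r+1)})$ at every fixed confidence, uniformly over $(k,r)$-problems.

**Corollary 4.** *Let $q_-$ and $q_+$ be the least integers $q\ge2$ with $(q+1)^2\ge1+\frac1{2r}$ and $q(q+1)\ge1+\frac1{2r}$, respectively. Then*

$$2q_-\le k^*(r)\le2q_+\le2q_-+2.$$

*In particular, $k^*(r)=4$ for $1/10\le r<1/2$, and $k^*(r)=\sqrt{2/r}+O(1)$ as $r\to0$.*

Sections 2–4 contain the estimates and constructions, and Section 5 deduces the theorems. We add four comments.

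(i) The lower bounds have bounded outputs, so no moment assumption removes them. The loss in Theorem 2 comes from not knowing $\rho_X$. If $\rho_X$ is known, the estimator $(L_K+\lambda I)^{-1}\frac1m\sum_i y_iK_{x_i}$ has variance at most $1/(4m\lambda)$ in $L^2_{\rho_X}$ under pairwise independence, and it attains $m^{-r/(2r+1)}$.

(ii) For algorithm (1), independence of triples gives the same rate as independence of pairs. No fixed $k$ restores the faster rate for all $r$, even if $\lambda$ is chosen by an oracle.

(iii) The usual analysis compares the empirical and population covariance operators at scale $\lambda$. With the trace moment method of [11], this requires $k\ge1/r$ at the optimal $\lambda$. Corollary 4 shows that the algorithm needs only order $r^{-1/2}$.

(iv) The hard examples depend on $m$, and we make no claim of sharpness under a fixed bound on the full $\phi$-mixing coefficients. For $k\ge4$ and small $r$, the exponents in Theorem 3 do not coincide. In general we determine $k^*(r)$ only to within $2$.

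Below, $C$ and $c$ denote positive constants that may depend on $q,r,\eta$, but not on $m$ or $\lambda$.

## 2. Sample Error for $k$-wise Independent Sampling

Let $T_x=K_x\otimes K_x$, $T=\mathbb ET_x$ and $\hat T=\frac1m\sum_iT_{x_i}$, acting on $\mathscr H_K$. Then $\|f\|_{\rho_X}=\|T^{1/2}f\|_K$. For $a>0$ define

$$D_a=(T+aI)^{-1/2}(T-\hat T)(T+aI)^{-1/2}.$$

A function of $\mathbf z$ has *degree at most $j$* if it is a sum of square integrable functions, each depending on at most $j$ observations. Expanding the square gives the following principle.

$(\ast)$ If a Hilbert space valued function $F$ has degree at most $q$, then $\mathbb E\|F\|^2$ is the same for $2q$-wise independent samples as for independent samples.

We may therefore compute in $L^2(\rho^m;\mathscr H_K)$, whose norm we write as $\|\cdot\|_2$. Let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition. Put $P_jF=\sum_{|S|=j}F_S$ and $\Pi_j=P_0+\dots+P_j$. Random operators act on this space pointwise.

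**Lemma 5.** *If $ma\ge q$, then $\|\Pi_qD_a\Pi_q\|\le3\sqrt{q/(ma)}$. Moreover, if $G=P_{q-1}G$, then*

$$\|P_q(T-\hat T)G\|_2\le\sqrt{q/m}\,\|T^{1/2}G\|_2.\tag{4}$$

*Proof.* Let $E_i$ denote integration over $z_i$, and let $\partial_i=I-E_i$. For $F$ of degree at most $q$,

$$\sum_i\|\partial_iF\|_2^2\le q\|F\|_2^2,\qquad\sum_i\|\partial_iF\|_2\le\sqrt{mq}\,\|F\|_2.\tag{5}$$

Write $D_a=\frac1m\sum_iV_i$, where $V_i=(T+aI)^{-1/2}(T-T_{x_i})(T+aI)^{-1/2}$. Then $\mathbb EV_i=0$, $\|V_i\|\le1/a$ and $\mathbb EV_i^2\preceq a^{-1}I$. Since $\langle E_iF,V_iE_iG\rangle=0$,

$$|\langle F,V_iG\rangle|\le a^{-1}\|\partial_iF\|_2\|\partial_iG\|_2+a^{-1/2}\big(\|\partial_iF\|_2\|G\|_2+\|F\|_2\|\partial_iG\|_2\big).$$

For unit vectors $F,G$ of degree at most $q$, averaging and (5) give $|\langle F,D_aG\rangle|\le q/(ma)+2\sqrt{q/(ma)}$. This proves the first claim.

For the second, let $F=P_qF$. The function $(T-T_{x_i})\partial_iG$ has degree at most $q-1$, and $E_i$ annihilates $(T-T_{x_i})E_iG$. Using $\mathbb E(T-T_x)^2\preceq T$, we obtain

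$$|\langle F,(T-T_{x_i})G\rangle|=|\langle\partial_iF,(T-T_{x_i})E_iG\rangle|\le\|\partial_iF\|_2\|T^{1/2}G\|_2.$$

Now average over $i$ and apply (5). □

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. We solve the normal equation of (1) among functions of degree at most $q-1$, so that $(\ast)$ controls the residual. Related devices are the second order operator decomposition of [12] and the truncation of resolvent equations by degree in [13].

**Proposition 6.** *For a $(2q,r)$-problem and any $\lambda>0$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_{\rho_X}^2\le C_{q,\eta}\Big(\frac1{m\lambda}+\frac{m^{1/(q+1)}}{(m\lambda)^{q+1}}\Big).\tag{6}$$

*Proof.* Put $n=m\lambda$, $A=T+\lambda I$ and $\hat A=\hat T+\lambda I$. Then $f_{\mathbf z,\lambda}-f_\lambda=\hat A^{-1}\Delta$, where

$$\Delta=\frac1m\sum_i(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda$$

is centered. Since $f_\lambda$ minimizes the regularized population risk, $\mathbb E(y-f_\lambda(x))^2\le\mathbb Ey^2\le1$. Thus $\|\Delta\|_2^2\le1/m$.

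We first find $g$ of degree at most $q-1$ such that $R=\Delta-\hat Ag$ satisfies

$$\mathbb E\|g\|_{\rho_X}^2\le4/n,\qquad\mathbb E\|R\|_K^2\le Cm^{-1}n^{1-q}.\tag{7}$$

Both $g$ and $R$ have degree at most $q$, so it suffices to check (7) under $\rho^m$. If $q=1$ or $n<36q$, take $g=0$. Otherwise set

$$v=A^{-1/2}\Delta,\qquad G=\sum_{j\ge0}(\Pi_{q-1}D_\lambda\Pi_{q-1})^jv,\qquad g=A^{-1/2}G.$$

The $j$th term has degree at most $j+1$. By Lemma 5, its norm is at most $(3\sqrt{q/n})^jn^{-1/2}\le2^{-j}n^{-1/2}$. Hence

$$\|G\|_2\le2n^{-1/2},\qquad\|P_{q-1}G\|_2\le Cn^{-(q-1)/2}.$$

Since $G-\Pi_{q-1}D_\lambda G=v$, we have

$$R=A^{1/2}(v-G+D_\lambda G)=P_q(T-\hat T)P_{q-1}g.$$

Now (4) gives (7).

Next take $a=bm^{-q/(q+1)}$ with a constant $b\ge q$. We have $\mathbb E\|D_a\|_{\rm HS}^2\le1/(ma^2)$. Apply Lemma 5 repeatedly to $D_ae$, for $e$ in an orthonormal basis of $\mathscr H_K$, and use $(\ast)$. This gives

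$$\mathbb E\|D_a^q\|_{\rm HS}^2\le\Big(\frac{9q}{ma}\Big)^{q-1}\frac1{ma^2}=(9q)^{q-1}b^{-q-1}.$$

For large $b$, it follows that $\|D_a\|\le1/2$ with probability at least $1-\eta/2$. On this event $T\preceq2\hat T+aI$, so

$$\|\hat A^{-1}R\|_{\rho_X}^2\le(2\lambda^{-1}+a\lambda^{-2})\|R\|_K^2.$$

Finally, $\hat A^{-1}\Delta=g+\hat A^{-1}R$. By (7) and Markov's inequality, the squared sample error is at most $C(n^{-1}+n^{-q}+ma\,n^{-q-1})$ with confidence $1-\eta$. Since $n^{-q}\le n^{-1}+n^{-q-1}$, this proves (6). □

## 3. Pairwise Independent Samples Near a Hyperplane

We show that about $d^2$ pairwise independent uniform points of $S^{d-1}$ can all lie close to one hyperplane with probability bounded below. Their small displacements from it can also be correlated with attached signs.

Let $\ell$ be large, $d=\lceil\sqrt\ell\rceil$, and $\Omega=S^{d-1}\times\{\pm1\}$, with uniform law $\mu$. A measure or event on $\Omega^\ell$ is *symmetric* if it is invariant under permutations of the indices and under the simultaneous action of $O(d)\times\{\pm1\}$. This group is transitive on $\Omega$, so every one-point marginal of a symmetric measure is a multiple of $\mu$.

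The next proof uses Gaussian sign rounding with a sine correction, as in Krivine [14]. It ends by correcting almost pairwise independence, in the spirit of [15, 16].

**Lemma 7.** *Let $P$ be a symmetric law on $\Omega^\ell$ whose pair marginal has density $1+\Gamma$ with respect to $\mu^2$. Suppose that, on a symmetric event $\mathcal G$, the matrix $(\Gamma(\omega_i,\omega_j)\mathbf 1_{i\ne j})$ has operator norm at most $B$, where $B\ge1$. Suppose also that*

$$\delta:=\int_{\mathcal G^c}|\Gamma(\omega_1,\omega_2)|\,d\mu^\ell\le\ell^{-5}.$$

*Then there is a symmetric law $W$ with pair marginals $\mu^2$ such that, for every measurable $0\le\psi\le1$,*

$$\int\psi\,dW\ge\frac12\Big(\frac1{1+8B}\int\psi\,dP-\ell^{-3}\Big).\tag{8}$$

*Proof.* We first build a law with the opposite pair correlations. Put $\varepsilon=1/(8B)$ and draw $2\ell$ independent candidates $\omega_i^+,\omega_i^-$ from $\mu$. Define

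$$A_{ij}=-4\varepsilon\,\Gamma(\omega_i^+,\omega_j^+)\,\mathbf 1_{i\ne j}\,\mathbf 1_{\mathcal G}(\omega^+).$$

Then $\|A\|\le1/2$. The operator norm is submultiplicative for entrywise products, so the matrix $(\sin(\pi A_{ij}/2))$ has norm at most $\sinh(\pi/4)<1$. Given the candidates, take a centered Gaussian vector with covariance $I+(\sin(\pi A_{ij}/2))$, and let $s_i$ be the signs of its coordinates. Conditionally, $\mathbb Es_i=0$, and the arcsine formula gives $\mathbb Es_is_j=A_{ij}$ for $i\ne j$.

Let $P'$ be the law of $(\omega_i^{s_i})_i$. It is symmetric and absolutely continuous. For $|H|\le1$,

$$\int H(\omega_1,\omega_2)\,dP'=\int H\,d\mu^2+\frac14\sum_{s,s'=\pm1}ss'\,\mathbb E\big[A_{12}H(\omega_1^s,\omega_2^{s'})\big].$$

Removing $\mathbf 1_{\mathcal G}$ from $A_{12}$ changes the right side by at most $4\varepsilon\delta$. After its removal only the term $s=s'=1$ survives, because $\Gamma$ integrates to zero in each variable. Thus the pair density of $P'$ is within $4\varepsilon\delta$ of $1-\varepsilon\Gamma$ in $L^1$. Consequently, the pair density $h$ of

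$$W_0=\frac{\varepsilon P+P'}{1+\varepsilon}$$

satisfies $\|h-1\|_{L^1}\le\delta$.

To remove this error, put

$$dW_1=\prod_{i<j}\min\{1,1/h(\omega_i,\omega_j)\}\,dW_0.$$

The lost mass $\delta'$ is at most $\binom\ell2\int(h-1)_+\,d\mu^2\le\ell^{-3}$. The pair marginal of $W_1$ is $\mu^2-\Xi$, where $\Xi$ is a nonnegative measure. By symmetry, both marginals of $\Xi$ equal $\delta'\mu$.

For each $i<j$, add to $W_1$ the measure that is $\Xi$ on coordinates $i,j$ and $\mu$ on each other coordinate. Every pair marginal of the sum equals

$$\Big(1+\big(\tbinom\ell2-1\big)\delta'\Big)\mu^2.$$

The factor is at most $2$. Normalizing gives $W\ge W_1/2$, and (8) follows. □

The following estimate is due to Bandeira, Maillard, Mendelson and Paquette. It is [17, Lemma 2.1] with $\beta=6$, restricted to $\ell\le d^2$.

**Lemma 8.** *Let $v_1,\dots,v_\ell$ be independent and uniform on $S^{d-1}$, with $\ell\le d^2$. With probability at least $1-\ell^{-6}-2e^{-c\ell}$, the matrix $\big((\langle v_i,v_j\rangle^2-1/d)\mathbf 1_{i\ne j}\big)$ has operator norm at most $C$.*

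Now let $\nu$ be a law with an even density supported in $[-b,b]$, and let $t>0$. Assume, for a fixed constant $C_0$, that

$$db^2\le1,\qquad2tb\le1,\qquad t\int u^2\,d\nu\le C_0\ell^{-1/2}.\tag{9}$$

Define a symmetric law $P$ as follows. Draw $w$ uniformly from $S^{d-1}$. Given $w$, draw $\ell$ independent copies of $(v,e)\in\Omega$, where

$$v=uw+\sqrt{1-u^2}\,v^\perp,\qquad\mathbb E(e\mid u,v^\perp)=2tu.\tag{10}$$

Here $u\sim\nu$, and $v^\perp$ is independent of $u$ and uniform on the unit sphere of $w^\perp$.

**Proposition 9.** *For large $\ell$, this law satisfies the assumptions of Lemma 7, with $B$ depending only on $C_0$.*

*Proof.* One coordinate of $w$ has density $p(u)=c_d(1-u^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. Fix unit vectors $v,v'$ with $\langle v,v'\rangle=\tau$. The density of $(\langle w,v\rangle,\langle w,v'\rangle)$, divided by the product of its marginals, is

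$$\Psi(\tau,u,u')=\frac{d-2}{2\pi p(u)p(u')\sqrt{1-\tau^2}}\Big(1-\frac{u^2+u'^2-2\tau uu'}{1-\tau^2}\Big)_+^{(d-4)/2}.$$

The pair density of $P$ is therefore

$$\iint\Psi(\tau,u,u')(1+2teu)(1+2te'u')\,d\nu(u)\,d\nu(u')=F(\tau)+ee'G(\tau),$$

where $F=\iint\Psi\,d\nu\,d\nu$ is even and $G=4t^2\iint\Psi uu'\,d\nu\,d\nu$ is odd. The other terms vanish under $(u,u')\mapsto(-u,-u')$.

Let $|u|,|u'|\le b$. For complex $|\tau|\le1/2$, the fraction inside the parentheses has modulus at most $4/d$. Hence $\Psi$ extends analytically to this disc, where

$$|\Psi|\le C,\qquad|\Psi(\tau,u,u')-\Psi(\tau,-u,u')|\le Cd|uu'|.$$

It follows that $|F|\le C$ and, by (9), $|G|\le Ct^2d(\int u^2d\nu)^2\le C/d$ on the disc. For real $|\tau|\le1/4$, Cauchy's estimates give

$$F=F_0+F_2\tau^2+O(\tau^4),\qquad G=G_1\tau+O(|\tau|^3/d),$$

with $|F_0|,|F_2|\le C$ and $|G_1|\le C/d$.

By concentration on the sphere, $|\tau|>1/4$ has probability $O(e^{-cd})$ under both $\mu^2$ and $P$. Under $\mu^2$ we have $\mathbb E\tau^2=1/d$ and $\mathbb E\tau^4\le3/d^2$. Since the pair density integrates to one, $F_0+F_2/d=1+O(d^{-2})$. Thus

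$$\Gamma=F_2(\tau^2-1/d)+G_1ee'\tau+O(\tau^4+d^{-2}),\qquad|\tau|\le1/4.\tag{11}$$

Write $\tau_{ij}=\langle v_i,v_j\rangle$. Let $\mathcal G$ be the event that the bound of Lemma 8 holds and

$$\max_{i\ne j}|\tau_{ij}|\le\tfrac14,\qquad\|(\tau_{ij})\|\le Cd,\qquad\max_i\sum_{j\ne i}\tau_{ij}^4\le C.$$

Under $\mu^\ell$, the first two displayed conditions fail with probability $O(e^{-cd})$, by concentration on the sphere and the norm bound for matrices with independent subgaussian rows [18, Theorem 4.6.1]. Given $v_i$, the variables $d^2\tau_{ij}^4$, $j\ne i$, are independent with bounded moments of each fixed order. The fourteenth moment of their centered average is $O(\ell^{-7})$, so the last condition fails with probability $O(\ell^{-6})$.

Hence $\mu^\ell(\mathcal G^c)=O(\ell^{-6})$. On $\mathcal G$, each term of (11) gives a matrix of bounded operator norm; for the remainder we use its row sums. Finally, $\Gamma$ is bounded on $|\tau|\le1/4$, and the integral of $|\Gamma|$ over $|\tau|>1/4$ is $O(e^{-cd})$. Therefore $\delta=O(\ell^{-6})$. □

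## 4. Unfavorable $k$-wise Independent Samples

Fix $q\ge1$. Let $n$ and $Q$ be powers of two, with $Q\asymp m^{1/(q+1)}$ and $n\ge m^c$. Put $L=n$ if $q=1$ and $L=1$ if $q\ge2$, and assume $n^2\le LQ$. In this section,

$$M=\Big\lfloor\frac m{2(q+3)n}\Big\rfloor,\qquad d=\Big\lfloor\frac mQ\Big\rfloor,\qquad a=\frac n{\sqrt{mL}}.$$

Then $a^2d\le1$ and $d\le CM$. Take orthonormal vectors $e_{p,l}$ and $u_j$, for $1\le p\le M$, $0\le l\le q$ and $1\le j\le d$. Define $\rho$ by first drawing a type from the table. The signs $\epsilon,h_j$ and the bit $b\in\{0,1\}$ are independent and fair.

| Type | Probability | $x$ | $y$ |
|---|---|---|---|
| signal $p$ | $n/m$ | $e_{p,0}$ | $(n/(2m))^r$ |
| layer $(p,1)$ | $n/m$ | $e_{p,1}$ | $\epsilon$ |
| layer $(p,l)$, $2\le l\le q$ | $n/m$ | $e_{p,l}-\epsilon e_{p,l-1}$ | $0$ |
| link $p$ | $2L/m$ | $e_{p,q}+a\sum_jh_ju_j$ | $0$ |
| core $j$ | $Q/(2m)$ | $bu_j$ | $0$ |

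The remaining mass is placed at $(0,0)$. Let $X$ be the finite set of possible inputs and $K(x,x')=\langle x,x'\rangle/2$. The function $f_\rho$ vanishes off the signal points, and $L_Kf_\rho=\frac n{2m}f_\rho$. Thus (2) holds.

In the sample below, one input $u_J$ is missing with probability bounded below. The links then pass the noise in the layers to the coefficient of $u_J$.

1. Draw the $m$ types and all layer signs independently.

2. Independently for each $j$, draw $(\gamma_0,\dots,\gamma_q)$ uniformly from $\mathbb F_2\times\mathbb F_Q^q$. Give the first $Q$ observations of core type $j$ distinct labels $\zeta\in\mathbb F_Q$ and bits $b=\gamma_0+\sum_{l=1}^q\operatorname{Tr}(\gamma_l\zeta^{2l-1})$. Any further observations of this type get independent bits. These bits are $(2q+1)$-wise independent; this is the dual BCH construction of [19].

3. Call $j$ *coherent* if its $\gamma_1$ belongs to a fixed set of $Q/L$ field elements containing $0$. If link type $p$ occurs at least $L$ times, its first $L$ occurrences form a *group*. The signs $h_j$ on this group are an independent fair sign $\chi_{pj}$ times a pattern. The pattern is $(1,\dots,1)$ if $j$ is coherent. Otherwise it is an independent uniform sign vector with sum zero. Ungrouped links get independent signs.

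4. Let $S_{p,l}$ be the sum of the signs in layer $(p,l)$. Put $\sigma_p=\prod_{l=1}^q\operatorname{sgn}S_{p,l}$, breaking ties by independent fair signs. Let $J$ be the first $j$ with $\gamma_0=\dots=\gamma_q=0$. If $J$ exists, replace every $\chi_{pJ}$ by $\chi\sigma_p$, where $\chi$ is one new fair sign.

**Lemma 10.** *This sample is $(2q+1)$-wise independent with marginal $\rho$.*

*Proof.* Condition on the types, and first omit Step 4. Variables belonging to different $j$ are independent. For $q\ge2$ all link signs are independent of each other and of the bits, so the claim follows from Step 2.

For $q=1$, regard the bits as signs. We check that every nonempty product of at most three variables belonging to one $j$ has mean zero. Products of bits alone are covered by Step 2. A product containing link signs has mean zero by sign symmetry, unless it contains exactly two and they lie in one group. The product of those two has mean

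$$\frac1L-\Big(1-\frac1L\Big)\frac1{L-1}=0.$$

If a bit is also present, the mean is zero because that bit is fair given $\gamma_1$ and all link signs.

To treat Step 4, also condition on the $\gamma$'s, the patterns, and all other variables except the layer signs, the tie-breaking signs, $\chi$ and the $\chi_{pJ}$. Each observation now depends on at most one layer sign or one $\chi_{pJ}$. It suffices to show that every nonempty product of at most $2q+1$ distinct variables among the layer signs and the $\chi\sigma_p$ has mean zero.

This is clear if the number of factors $\chi\sigma_p$ is zero or odd. Otherwise two different indices $p,p'$ occur, together with at most $2q-1$ layer signs. One of the $2q$ layers belonging to $p,p'$ contributes none of these signs. The sign of its sum occurs exactly once in the product, is fair, and is independent of the rest. □

**Proposition 11.** *For large $m$, with probability at least $c$,*

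$$\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}^2\ge c\min\{(n/m)^{2r},\;QLn^{-q-2}\}.\tag{12}$$

*Proof.* Since $d\asymp Q^q$, the index $J$ exists with probability $1-(1-\frac1{2Q^q})^d\ge c$. By Chernoff's and Chebyshev's inequalities, the following hold with probability $1-o(1)$, uniformly in the indices:

- Every signal and layer count is $(1+o(1))n$, and every $S_{p,l}$ is $o(n)$.
- Every link count is $2L+o(n)$, and every core count is at most $Q$.
- There are at most $3ML$ links and at least $cM$ groups.

Let $U=(ah_{ij})$, with rows indexed by the links. With probability $1-o(1)$ we also have

$$\|U\|^2\le Ca^2ML\le Cn.\tag{13}$$

To see this, omit Step 4 and split the rows into $L+1$ classes: the ungrouped links, and the $l$th members of the groups for each $l\le L$. Each class gives a matrix of independent signs. By [18, Theorem 4.4.5], its squared norm is at most $C(M+\text{number of rows})$, except with probability $2e^{-M}$. Sum these bounds. Step 4 alters only one column, which gives (13).

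We work on all these events. Write $f_{\mathbf z,\lambda}=\langle w,\cdot\rangle$ and $\nu=2m\lambda$, so that $w$ minimizes $\sum_i(\langle w,x_i\rangle-y_i)^2+\nu|w|^2$.

*Case 1: $\nu\ge n$.* The signal coordinates decouple. Each signal count is at most $2n$, so the fitted value at $e_{p,0}$ is at most $\frac23(n/(2m))^r$. The squared error is therefore at least $c(n/m)^{2r}$.

*Case 2: $\nu<n$.* Let $\alpha$ collect the coefficients of the $e_{p,l}$ with $l\ge1$, and $\beta$ those of the $u_j$. Let $B$ be $\nu I$ plus the sample Gram matrix of the $\alpha$-coordinates. Let $\Phi$ be the design matrix of the links in those coordinates, so that $\Phi^\top\Phi\preceq B$. The normal equations for $\alpha$ give

$$\alpha=\alpha^0-B^{-1}\Phi^\top U\beta,\qquad\alpha^0=B^{-1}\sum_pS_{p,1}e_{p,1}.$$

All bits of core type $J$ vanish. If $U_J$ denotes column $J$ of $U$, the normal equation for $\beta_J$ is thus $\nu\beta_J+U_J^\top(\Phi\alpha+U\beta)=0$. Since $0\preceq\Phi B^{-1}\Phi^\top\preceq I$, substitution and (13) yield

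$$|U_J^\top\Phi\alpha^0|\le(\nu+\|U\|^2)|\beta|\le Cn|\beta|.\tag{14}$$

The matrix $B$ has tridiagonal blocks $B_p$, with off-diagonal entries $-S_{p,2},\dots,-S_{p,q}$. Cramer's rule gives

$$\alpha^0_{p,q}=Y_p/\det B_p,\qquad Y_p=\prod_{l=1}^qS_{p,l}.$$

Uniformly in $p$ and $\nu<n$, we have $\det B_p=(1+o(1))D(\nu)$. Here $D(\nu)\asymp n^q$ is the product of the expected diagonal entries.

Let $H_p$ be the sum of the signs $h_{iJ}$ over the ungrouped links of type $p$. Since $J$ is coherent and $\sigma_pY_p=|Y_p|$,

$$\frac{D(\nu)}a|U_J^\top\Phi\alpha^0|\ge(1-o(1))L\sum_{p\text{ with a group}}|Y_p|-\Big|\sum_pH_pY_p\Big|-o(1)\sum_p|H_pY_p|.$$

Condition only on the $\gamma$'s and on types with the counts listed above. The pairs $(Y_p,H_p)$ are then independent, and $H_p$ is centered and independent of $Y_p$. Also

$$\mathbb E|Y_p|\ge cn^{q/2},\qquad\mathbb EY_p^2\le Cn^q,\qquad\sum_p\mathbb EH_p^2\le3ML.$$

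By Chebyshev's and Markov's inequalities, outside an event of probability $o(1)$ the first term is at least $cMLn^{q/2}$ and the other two are $o(MLn^{q/2})$. This exceptional event does not depend on $\nu$.

Now (14) gives $|\beta|^2\ge ca^2M^2L^2n^{-q-2}\ge cmLn^{-q-2}$. Each $u_j$ has mass $Q/(4m)$, and $f_\rho(u_j)=0$. Hence the squared error is at least $cQLn^{-q-2}$. □

## 5. Error Bounds and Learning Rates

By (2) and the spectral theorem, the approximation error satisfies the standard bound [2]

$$\|f_\lambda-f_\rho\|_{\rho_X}\le\lambda^r.\tag{15}$$

*Proof of Theorem 2.* Part (a) follows from (15) and Proposition 6 with $q=1$. For (b), put $\ell=2m$ and

$$N=m^{3/(4(r+1))},\qquad b=\frac{\log m}{\sqrt N},\qquad\Theta=N^{1/2-r},\qquad t=\Theta\sqrt{d/N}.$$

Because $r<1/2$, the ratio $N/d$ grows as a positive power of $m$. Thus $db^2$, $\Theta b$ and $tb$ tend to zero.

Let $\xi$ and $u$ be independent, with densities on $[-b,b]$ proportional to $(1-\xi^2)^{N+1/2}$ and $(1-u^2)^N$. Both variances are at most $1/N$. Since $t/N=\sqrt d\,N^{-1-r}\le Cm^{-1/2}$, the law $\nu$ of $u$ satisfies (9). Let $P$ and $W$ be the laws from Proposition 9 and Lemma 7.

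*Step 1: the distributions.* For a unit vector $a\in\mathbb R^{d+1}$, identify $a^\perp$ isometrically with $\mathbb R^d$. Given $(v,e)\in\Omega$, draw a new $\xi$ and form an observation by

$$x=\xi a+\sqrt{1-\xi^2}\,v,\qquad y\in\{\pm1\},\qquad\mathbb E(y\mid\xi,v,e)=\Theta\xi+\tfrac12\sqrt{1-\xi^2}\,e.\tag{16}$$

Let $\rho_a$ be its law when $(v,e)\sim\mu$, and let $\|\cdot\|_a$ be the corresponding $L^2$ norm on $X$. The regression function is $f_a(x)=\Theta\langle a,x\rangle$. It is an eigenfunction of $L_K$ with eigenvalue $\mathbb E\xi^2$, so

$$\|L_K^{-r}f_a\|_a=\Theta(\mathbb E\xi^2)^{1/2-r}\le1.$$

Thus (2) holds. Applying (16) independently to each coordinate of a draw from $W$ gives an exchangeable, pairwise independent block of length $2m$ with marginal $\rho_a$.

*Step 2: two nearly identical sample laws.* Apply (16) instead to a draw from $P$, and condition on the unit vector $w\in a^\perp$. Write $P_{a,w}$ for the law of the first $m$ observations. They are independent, and with $\xi'=\sqrt{1-\xi^2}\,u$, equation (10) gives

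$$x=\xi a+\xi'w+\sqrt{1-\xi^2-\xi'^2}\,v^\perp,\qquad\mathbb E(y\mid x)=\langle\Theta a+tw,x\rangle.$$

On its support, the density of $(\xi,\xi')$ is proportional to $(1-\xi^2-\xi'^2)^N$. The support contains the disc of radius $b$, and the mass outside that disc is $O(e^{-\log^2m})$.

Put $\gamma=\arctan(t/\Theta)$ and

$$a'=a\cos2\gamma+w\sin2\gamma,\qquad w'=a\sin2\gamma-w\cos2\gamma.$$

These orthonormal vectors span the same plane as $a,w$, and $\Theta a'+tw'=\Theta a+tw$. Hence $P_{a,w}$ and $P_{a',w'}$ coincide on the event that every input projects into the disc. Their total variation distance is therefore $o(1)$.

*Step 3: separation of the targets.* With respect to the uniform law on $X$, the input density of $\rho_a$ is $\varphi(\langle a,x\rangle)$, where

$$\varphi(\xi)\propto(1-\xi^2)^{N-(d-3)/2}\,\mathbf 1_{|\xi|\le b}.$$

Under $\rho_a$, the event $\{\sqrt N|\xi|\le1,\ 2\le\sqrt d\langle w,v\rangle\le3\}$ has probability at least $c$, because the two normalized variables are independent and have nondegenerate Gaussian limits.

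Since $\sin2\gamma=(2+o(1))\sqrt{d/N}$, on this event we have $2\le\sqrt N\langle a',x\rangle\le8$. Consequently, on the same event,

$$\varphi(\langle a',x\rangle)\ge c\,\varphi(\langle a,x\rangle),\qquad|f_a(x)-f_{a'}(x)|\ge\Theta N^{-1/2}=m^{-\theta}.$$

Integrating over it shows that, for some $c_1>0$ and every measurable $f$,

$$\max\{\|f-f_a\|_a,\ \|f-f_{a'}\|_{a'}\}\ge c_1m^{-\theta}.\tag{17}$$

*Step 4: conclusion.* Let $p(a,w)=P_{a,w}(\|\hat f-f_a\|_a\ge c_1m^{-\theta})$. By Step 2 and (17),

$$p(a,w)+p(a',w')\ge1-o(1).$$

The map $(a,w)\mapsto(a',w')$ preserves the uniform law on orthonormal pairs. Therefore some $a$ satisfies $\int p(a,w)\,dw\ge1/3$, where $w$ is uniform on the unit sphere of $a^\perp$.

Fix this $a$. Apply (8) with $\psi$ equal to the conditional probability of $\|\hat f-f_a\|_a\ge c_1m^{-\theta}$, given $(v_i,e_i)_{i\le m}$. It follows that this error has probability at least $c$ when the sample consists of $m$ terms of the pairwise independent block of Step 1.

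Finally, concatenate independent copies of that block and shift the sequence by an independent uniform element of $\{0,\dots,2m-1\}$. The result is strictly stationary. Given the shift, every pair has law $\rho_a^2$, so the sequence is pairwise independent. Its first $m$ terms lie in one block with probability at least $1/2$. This proves (3). □

*Proof of Theorem 3.* Let $\lambda_1=m^{-1/(2r+1)}$ and $\lambda_2=m^{-\theta(q,s)/r}$. They satisfy

$$\lambda_1^{2r}=(m\lambda_1)^{-1},\qquad\lambda_2^{2r}=m^{1/(q+1)}(m\lambda_2)^{-s}.\tag{18}$$

For (a), take $s=q+1$. Then $\lambda=\max\{\lambda_1,\lambda_2\}$, and the result follows from (6) and (15).

For (b), take $s$ as stated and a power of two $n\asymp m\lambda_2$. By assumption, $\lambda_2/\lambda_1$ is a positive power of $m$. Hence $n\ge m^c$, and (18) gives $n^{s-1}=o(Q)$. This implies $n^2\le LQ$ for large $m$, both when $q=1$ and when $q\ge2$.

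Since $QLn^{-q-2}=Qn^{-s}$, both terms in (12) are of order $m^{-2\theta(q,s)}$. As $k\le2q+1$, Lemma 10 and Proposition 11 complete the proof. □

*Proof of Corollary 4.* The inequality $\theta(q,s)\ge r/(2r+1)$ is equivalent to

$$(s-1)(q+1)\ge1+\frac1{2r}.$$

By Theorem 3(a), $k=2q_+$ suffices. By Theorem 3(b), every $k$ with $2\le k<2q_-$ fails; for $k=2,3$ this uses $r<1/2$. Finally, $q_+\le q_-+1$, both equal $(2r)^{-1/2}+O(1)$, and both equal $2$ when $1/10\le r<1/2$. □
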